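# Conditional Quantile Partial Effects via Unconditional Ones: A Sharp Lower Bound and the Limits of Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear quantile regression model, the unconditional quantile partial effect (UQPE) is an average of conditional slopes at matched quantile levels. This paper asks how much of the conditional model survives the averaging. We work in the population, with bounded covariates and continuously differentiable coefficients. The integrated UQPE curve is, in supremum norm, at least $2p^*-1$ times the integrated conditional slope, where $p^*$ is the probability of the most likely value of the controls. For a categorical control and an independent, symmetrically distributed regressor, the bound cannot be improved, and a zero UQPE curve rules out conditional effects if and only if $p^*\ge 1/2$. With a single uniformly distributed regressor, the outcome distribution and the UQPE curve determine the whole quantile regression process. This fails for some smooth regressor densities arbitrarily close to the uniform in $L^1$. With several covariates, the outcome distribution and all their UQPE curves determine the process if the outcome is bounded below and a boundary condition on the design and slopes holds.

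## 1 Introduction

Conditional quantile regression (CQR), due to Koenker and Bassett (1978), measures how a covariate moves the quantiles of an outcome among individuals with the same characteristics. Its slopes are the conditional quantile partial effects (CQPE). Unconditional quantile regression, due to Firpo, Fortin and Lemieux (2009), measures how a small shift in the covariate moves the quantiles of the whole population. Its target is the unconditional quantile partial effect (UQPE).

Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2025) write the UQPE as the mean of matched CQR slopes given the outcome. Their analysis gives two implications: the CQR process and the covariate distribution determine the UQPE curve, and a constant slope produces a flat curve.

This paper studies how far these implications can be reversed. The question matters whenever only unconditional effects are reported. A count of unknowns suggests that nothing need be lost. A model with $d$ covariates has $d+1$ coefficient functions, and the unconditional analysis also delivers $d+1$ functions, namely the outcome distribution and $d$ UQPE curves. The map between them is nonlinear, however, because the averaging weights depend on the slopes being averaged.

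We obtain three sets of results, all for bounded covariates and continuously differentiable coefficients. First, we bound the unconditional effect from below. If one value of the controls has probability $p^*$, then the integrated UQPE retains at least the fraction $2p^*-1$ of the integrated CQPE. For a categorical control and an independent symmetric regressor, this bound is exact. When every category holds less than half of the population, we construct models in which the UQPE is zero at every quantile while the CQPE equals $\pm1$ at 99 percent of quantile levels. The slopes in these models oscillate infinitely often, which we show is necessary for exact cancellation.

Second, for a single uniformly distributed regressor, the outcome distribution and the UQPE curve identify the CQR process. The outcome may be unbounded and the slope may change sign. The proof shows that, if two models share these unconditional quantities, the squared distance between their conditional distribution functions is convex in the outcome level.

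Finally, we prove identification with several covariates, for an outcome bounded below and under a boundary condition that excludes a vanishing slope vector. One example then shows the limits of both identification theorems. For a smooth, nearly uniform regressor density, a continuum of models with different positive slopes have the same outcome distribution and the same UQPE curve.

**Related Literature.** The closest results concern the forward direction. They are Proposition 1 of Firpo, Fortin and Lemieux (2009), and Lemma 1 and Section 2.4 of Alejo et al. (2025). Kato and Sasaki (2026) show that, under smoothness conditions, the forward map can be estimated at the root-$n$ rate. Borah and Basu (2013) and Killewald and Bearak (2014) compare the two kinds of effects in applications. We know of no earlier lower bound or uniqueness theorem for the reverse direction.

With the weights held fixed, our question would be one of mixture identifiability or completeness (Teicher, 1961; Mattner, 1993; D'Haultfoeuille, 2011). Identification results for random coefficient models, such as Beran and Hall (1992), use the full conditional distribution, which is unavailable here. Our convexity argument combines the energy representation of the Cramér distance (Székely and Rizzo, 2013) with a sum over crossing lines. The latter resembles the interaction functionals used for conservation laws (Glimm, 1965; Golse and Perthame, 2013). The last two theorems use classical tools for Volterra equations, including the Lyapunov–Perron method (see Diekmann et al., 1995).

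Section 2 sets out the model. Section 3 gives the lower bound and its sharpness. Section 4 studies identification, and Section 5 concludes. Proofs are in Appendix A.

## 2 Conditional and Unconditional Effects

Conditional quantiles are indexed by $\eta$ and unconditional ones by $\tau$. The regressor of interest is the scalar $X_1$, and $X_2$ collects the controls, if any.

### 2.1 The model

**Assumption 1.** *The vector $X=(X_1,X_2')'\in\mathbb R^d$ has compact support $\mathcal X$, and*
$$Y=\beta_0(U)+\beta_1(U)X_1+X_2'\beta_2(U),\tag{1}$$
*where $U$ is uniform on $(0,1)$ and independent of $X$. The coefficients are continuously differentiable on $(0,1)$, the slopes are integrable, and $\dot\beta_0(\eta)+\dot\beta_1(\eta)x_1+x_2'\dot\beta_2(\eta)>0$ for all $\eta\in(0,1)$ and $x\in\mathcal X$.*

We call such a model *regular*. Its conditional quantile $Q_Y[\eta|x]$ is linear in $x$ at every level, and its CQPE is $\beta_1(\eta)$. We write $F(y|x)$ for the conditional distribution function. Whenever two models are compared, they have the same distribution of $X$.

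The matching map is $\xi_\tau(x)=F(Q_Y[\tau]\,|\,x)$. Lemma 1 of Alejo et al. (2025) expresses the UQPE as $E[\beta_1(\xi_\tau(X))\,|\,Y=Q_Y[\tau]]$. Since $U=F(Y|X)$, this reads
$$UQPE_{X_1}(\tau)=\theta(Q_Y[\tau]),\qquad \theta(y):=E[\beta_1(U)\,|\,Y=y].\tag{2}$$
We take (2) as the definition, up to null sets of $\tau$, and define the UQPE of the other covariates in the same way.

**Remark 1.** In all our examples, $F(y|x)$ is smooth with a positive density, for $y$ in the interior of the support of $Y$ and $x_1$ in a neighborhood of its support. By the implicit function theorem, (2) is then the derivative of $Q_Y[\tau]$ under the shift $X_1\mapsto X_1+\delta$, at every $\tau$. The outcomes in the examples are unbounded. Their conditional densities are bounded away from zero on each compact range of quantile levels, but not globally.

### 2.2 Integrated effects

Define
$$W(\eta)=\int_0^\eta\beta_1(u)\,du,\qquad \Theta(\tau)=\int_0^\tau UQPE_{X_1}(t)\,dt.$$
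Thus $W(\eta)$ is the total effect on individuals with conditional rank below $\eta$, and $\Theta(\tau)$ is the total effect on those with unconditional rank below $\tau$. We write $\|\cdot\|_\infty$ for the supremum norm.

**Lemma 1.** *Under Assumption 1, for every $y$,*
$$\Theta(F_Y(y))=E\big[\beta_1(U)1\{Y\le y\}\big]=E\big[W(F(y|X))\big].\tag{3}$$

In particular, $\|\Theta\|_\infty\le\|W\|_\infty$. The next section gives the reverse inequality.

## 3 A Lower Bound for Unconditional Effects

### 3.1 The bound

Let $p^*=\max_{x_2}\Pr(X_2=x_2)$, with $p^*=1$ when there are no controls.

**Theorem 1.** *Under Assumption 1,*
$$\|\Theta\|_\infty\ \ge\ (2p^*-1)\,\|W\|_\infty.\tag{4}$$
*Moreover, if $p^*\ge1/2$ and $UQPE_{X_1}\equiv0$, then $\beta_1\equiv0$.*

The theorem places no restriction on the dependence between $X_1$ and $X_2$. At an interior extremum of $W$ the slope on $X_1$ is zero, so everyone in the largest cell is matched to that extremum at the same outcome level. The rest of the population can offset only part of their contribution.

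### 3.2 Sharpness

We now consider a randomized regressor and a categorical control.

**Assumption 2.** *$X_2$ is a full set of dummies, with one category omitted, for a variable $J$ taking finitely many values. $X_1$ is bounded, independent of $J$, and symmetric about its mean.*

**Theorem 2.** *Fix any distribution of $X$ satisfying Assumption 2.*

*(i) If $p^*\ge1/2$, the infimum of $\|\Theta\|_\infty/\|W\|_\infty$ over regular models with $\beta_1\not\equiv0$ equals $2p^*-1$.*

*(ii) If $p^*<1/2$, then for every $\epsilon\in(0,1)$ there is a regular model with $C^\infty$ coefficients such that*
$$UQPE_{X_1}(\tau)=0\ \text{ for all }\tau\in(0,1),\qquad \Pr\big(|\beta_1(U)|=1\big)\ge1-\epsilon.$$
*In this model $|\beta_1|\le1$ and $E[X_1|Y]=E[X_1]$.*

Under Assumption 2, therefore, a zero UQPE curve excludes conditional effects in all regular models exactly when $p^*\ge1/2$. One binary control can never hide an effect completely, while a control with three equally likely values can. In the terminology of Alejo et al. (2025), the absence of $\tau$-heterogeneity does not imply the absence of $\eta$-heterogeneity.

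**Example 1.** Take three equally likely groups. Let the slope alternate in sign over blocks of ranks, so that the successive extrema of $W$ are proportional to
$$\dots,\ \tfrac14,\ -\tfrac12,\ 1,\ -\tfrac12,\ \tfrac14,\ \dots$$
Choose the group intercepts so that, at successive outcome levels, the three groups are matched to the values
$$\dots,\ (-\tfrac12,\tfrac14,\tfrac14),\ (1,-\tfrac12,-\tfrac12),\ (-\tfrac12,1,-\tfrac12),\ (-\tfrac12,-\tfrac12,1),\ (\tfrac14,\tfrac14,-\tfrac12),\ \dots$$
Each triple sums to zero, so (3) vanishes at these levels. The symmetry of $X_1$ extends the cancellation to all levels in between.

**Remark 2.** In part (ii), $X_1$ is uncorrelated with $1\{Y>y\}$ for every $y$ and is independent of the controls. Its population coefficient in the linear recentered influence function (RIF) regression is therefore also zero at every quantile. Exact cancellation does not require discrete controls: Appendix A.3 gives a version in which $X$ has a Lebesgue density.

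**Remark 3.** Exact cancellation does require infinitely many sign changes. Suppose $UQPE_{X_1}\equiv c$, while $\beta_1-c$ is not identically zero and changes sign finitely often. Then $W_c(\eta)=W(\eta)-c\eta$ vanishes on some $[0,\eta_0]$ and has a strict sign on some $(\eta_0,\eta_1]$. At $y=\min_{x\in\mathcal X}Q_Y[\eta_1|x]$, the variable $F(y|X)$ is at most $\eta_1$ and exceeds $\eta_0$ with positive probability. Hence $E[W_c(F(y|X))]\ne0$, contradicting (3).

Near cancellation needs few sign changes. Truncating Example 1 gives a slope with $2N+1$ sign changes and $\|\Theta\|_\infty/\|W\|_\infty=2^{-N}/3$.

## 4 CQPE in Terms of UQPE

This section asks when the unconditional quantities determine the whole process. Tildes denote the objects of a second model.

### 4.1 A uniform regressor

**Theorem 3.** *Consider two regular models without controls, with $X_1$ uniform on $[0,1]$.*

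*(i) If they have the same distribution of $Y$ and the same UQPE curve, then $(\beta_0,\beta_1)=(\tilde\beta_0,\tilde\beta_1)$.*

*(ii) If both slopes are at least $\underline b>0$ and both outcomes lie in one interval of length $R$, then*
$$\frac{1}{\underline b}\,\big\|\theta f_Y-\tilde\theta\tilde f_Y\big\|_\infty+2\,\big\|f_Y-\tilde f_Y\big\|_\infty\ \ge\ \frac1R\,\sup_y\int_0^1\big(F(y|x)-\tilde F(y|x)\big)^2dx.$$

Part (ii) is a second lower bound. Under its conditions, models with distant conditional distributions must have distant unconditional implications. Its constants involve no derivatives of the coefficients.

**Remark 4.** Part (i) extends to models whose controls are independent of $X_1$ and have constant slopes $\gamma$, provided the controls' UQPEs are also given. These equal $\gamma$. The characteristic function of $X_2'\gamma$ has isolated zeros, so it can be divided out of $E[e^{itY}]$ and $E[\beta_1(U)e^{itY}]$. This reduces the problem to the case without controls.

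### 4.2 Several covariates

Let $b(\eta)=(\beta_1(\eta),\beta_2(\eta)')'$. For other designs we use a condition on the lower edge of the index $b'X$.

**Assumption 3.** *There are an open set $\mathcal B\subset\mathbb R^d$ and $\alpha>0$ such that, on a neighborhood of $\{0\}\times\mathcal B$ in $[0,\infty)\times\mathcal B$,*
$$\Pr\Big(b'X-\min_{x\in\mathcal X}b'x\le t\Big)=t^\alpha\,\Psi(t,b),$$
*where $\Psi$ is $C^\infty$ and $\Psi(0,b)>0$.*

For a smooth positive density on a closed box, this holds with $\mathcal B$ the set of vectors having no zero entry. On a closed ball it holds with $\mathcal B=\mathbb R^d\setminus\{0\}$. Both cases are checked in Appendix A.5.

**Theorem 4.** *Let Assumption 3 hold. Consider two regular models whose coefficients have finite limits at $\eta=0$, so that $Y$ is bounded below, and whose slope vectors lie in $\mathcal B$ for all $\eta\in[0,1)$. If the models have the same distribution of $Y$ and the same UQPE curve for each covariate, then all their coefficients coincide.*

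### 4.3 Failure of identification

**Theorem 5.** *For every $\delta\in(0,1)$ there is a $C^\infty$ nonincreasing density for $X_1$ on $[0,1]$, positive on $[0,1)$ and constant on $[0,1-\delta]$, and a continuum of regular models without controls, such that:*

*(i) all the models have the same distribution of $Y$ and the same UQPE at every $\tau$;*

*(ii) no two of them have the same slope function $\beta_1$;*

*(iii) in each model, $\beta_0$ and $\beta_1$ are positive and $C^\infty$ on $(0,1)$, both tend to zero as $\eta\to0$, and $\beta_1$ is bounded.*

Thus Theorem 3(i) does not extend to any $L^1$ neighborhood of the uniform density. The density we construct satisfies Assumption 3 with $\mathcal B=(0,\infty)$. The models meet every hypothesis of Theorem 4 except at the single level $\eta=0$, where the slope leaves $\mathcal B$. Hence $[0,1)$ cannot be replaced by $(0,1)$ in that theorem.

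One member of the family has, at low quantiles, the familiar scale form $Y=(1+X_1)A$ with a constant density for $A$. The others depart from it gradually as $\eta$ moves away from zero.

## 5 Conclusion

This paper studies when the passage from conditional to unconditional quantile effects can be reversed in regular linear models. For a randomized symmetric regressor and a categorical control, a zero UQPE curve rules out conditional effects exactly when some category holds at least half of the population. The whole process is identified for a single uniform regressor, and for several covariates under the boundary conditions of Theorem 4. Neither the uniformity nor the condition on the slope at $\eta=0$ can simply be dropped.

Several questions remain. First, we have not characterized all regressor densities for which Theorem 3(i) holds. Second, a tail condition might replace the lower bound on the outcome in Theorem 4. Finally, our results concern population quantities, and Theorem 3(ii) could serve as a starting point for a sampling theory.

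## Appendix A

Throughout, $C$ denotes a finite constant that may change from line to line. Other notation is local to each subsection.

### A.1 Proof of Lemma 1

The distribution of $Y$ is continuous, so
$$\Theta(F_Y(y))=E[\theta(Y)1\{Y\le y\}]=E[\beta_1(U)1\{Y\le y\}].$$
The events $\{Y\le y\}$ and $\{U\le F(y|X)\}$ coincide almost surely. Integrating over $U$ given $X$ gives (3). ∎

### A.2 Proof of Theorem 1

We may assume $M:=\|W\|_\infty>0$ and $p^*\ge1/2$. If $|W(1)|=M$, both claims follow from $\Theta(1)=W(1)$. Otherwise $S=\{\eta:|W(\eta)|=M\}$ is a nonempty compact subset of $(0,1)$, and $\beta_1=\dot W=0$ on $S$.

Let $\Pr(X_2=x_2^*)=p^*$, and for $\eta\in S$ put $y(\eta)=\beta_0(\eta)+x_2^{*\prime}\beta_2(\eta)$. Then $F(y(\eta)|X)=\eta$ whenever $X_2=x_2^*$, and $y(\cdot)$ is increasing on $S$. By (3),
$$\Theta\big(F_Y(y(\eta))\big)=p^*W(\eta)+E\big[W(F(y(\eta)|X))\,1\{X_2\ne x_2^*\}\big].\tag{A.1}$$
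The last term is at most $(1-p^*)M$ in absolute value. This proves (4), and also the second claim when $p^*>1/2$.

Suppose now that $p^*=1/2$ and $\Theta\equiv0$. Choose a longest sequence $\eta_1<\dots<\eta_N$ in $S$ along which $W$ alternates in sign. It is finite because $W$ is uniformly continuous. By (A.1),
$$W(F(y(\eta_i)|X))=-W(\eta_i)\quad\text{almost surely on }\{X_2\neq x_2^*\}.$$
Fix one $x$ at which all $N$ equalities hold, and put $\eta_i'=F(y(\eta_i)|x)$. These points are nondecreasing, lie in $S$, and have alternating signs. They thus form a second alternating sequence of length $N$, which starts with the opposite sign. Placing the smaller of $\eta_1,\eta_1'$ in front of the other sequence gives an alternating sequence of length $N+1$, a contradiction. ∎

### A.3 Proof of Theorem 2

Write $p_j=\Pr(J=j)$. The following lemma reduces the construction to a problem about sequences.

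**Lemma 2.** *Let Assumption 2 hold. Let $(\omega_k)_{k\in\mathbb Z}$ be absolutely summable and not identically zero, and let each $k_j:\mathbb Z\to\mathbb Z$ be nondecreasing and onto. Put $V_n=\sum_jp_j\,\omega_{k_j(n)}$. For every $\epsilon\in(0,1)$ there is a regular model with $C^\infty$ coefficients, $|\beta_1|\le1$ and $\Pr(|\beta_1(U)|=1)\ge1-\epsilon$, in which*
$$\frac{\|\Theta\|_\infty}{\|W\|_\infty}=\frac{\sup_n|V_n|}{\sup_k|\omega_k|}.$$
*If $V\equiv0$, then also $E[X_1|Y]=E[X_1]$.*

*Proof.* Center $X_1$ at zero, which changes only the intercept. Let $w_k=\omega_k-\omega_{k-1}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and equal to one on $[1/3,2/3]$. Fix a smooth positive $g_0$ with $\int_0^1g_0=1$ and $\int_{1/3}^{2/3}g_0\ge1-\epsilon/2$.

Choose $\lambda$ with $\lambda\sum_k|w_k|=1-\epsilon/2$. Let $T$ be independent of $X$, with a smooth positive density $g$ that satisfies
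$$g(2k+s)=\lambda|w_k|\,g_0(s)\qquad\text{for }s\in[0,1]\text{ whenever }w_k\neq0.$$
The remaining mass $\epsilon/2$ is spread over the complementary intervals. Put $b(t)=\sum_k\operatorname{sgn}(w_k)\chi(t-2k)$.

Let $n_j(k)=\min\{n:k_j(n)=k\}$, which is strictly increasing in $k$. There is a smooth $A_j:\mathbb R\to\mathbb R$ with $A_j'\ge1$ that translates each block $[2k,2k+1]$ onto $[2n_j(k),2n_j(k)+1]$. Set
$$Y=K\,A_J(T)+b(T)X_1,\qquad K>\|\chi'\|_\infty\,(1+\sup|X_1|).$$
The right side has a positive derivative in $T$. Taking $U=F_T(T)$ gives a regular model with smooth coefficients, and $\Pr(|b(T)|=1)\ge(1-\epsilon/2)^2\ge1-\epsilon$.

Group $j$ sends a block to $[2n,2n+1]$ exactly when $k_j(n)\ne k_j(n-1)$, and that block has $w_k=\omega_{k_j(n)}-\omega_{k_j(n-1)}$. Since $X_1$ and $-X_1$ have the same law, every bounded measurable $\phi$ satisfies
$$E[b(T)\phi(Y)]=\lambda\sum_n(V_n-V_{n-1})\int_0^1g_0(s)\chi(s)\,E\,\phi\big(K(2n+s)+\chi(s)X_1\big)\,ds.\tag{A.2}$$

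Take $\phi=1\{\cdot\le y\}$ and let $\kappa=\int_0^1g_0\chi$. The $n$th integral increases from $0$ to $\kappa$ as $y$ crosses $[2nK,(2n+1)K]$. Since $V_n\to0$ as $n\to-\infty$, Lemma 1 gives $\|\Theta\|_\infty=\lambda\kappa\sup_n|V_n|$. Similarly, $W$ moves monotonically from $\lambda\kappa\omega_{k-1}$ to $\lambda\kappa\omega_k$ over the $k$th block and is constant between blocks. Hence $\|W\|_\infty=\lambda\kappa\sup_k|\omega_k|$.

Finally, ranks with $b(T)=0$ contribute nothing to $E[X_1\phi(Y)]$, and the same symmetry gives
$$E[X_1\phi(Y)]=\lambda\sum_n(V_n-V_{n-1})\int_0^1g_0(s)\,E\big[X_1\phi\big(K(2n+s)+\chi(s)X_1\big)\big]\,ds.$$
This is zero when $V\equiv0$. ∎

Categories may be merged by giving them the same map $k_j$. We write $k(n)=(k_j(n))_j$.

**Part (i).** If $p^*=1$, the claim follows from (4) and Lemma 1. Otherwise merge all categories except a largest one. Take $k(n)=(n,n-1)$ and $\omega_k=(-\rho)^{|k|}$ with $\rho\in(0,1)$. Then $\sup_k|\omega_k|=1$, and
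$$|V_n|\le\max\{p^*-(1-p^*)\rho,\ |1-p^*-p^*\rho|\}.$$
This bound tends to $2p^*-1$ as $\rho\to1$. Together with (4), this proves the claim.

**Part (ii).** Among four or more groups, the two smallest have total probability below $1/2$, unless there are exactly four groups of probability $1/4$. Merging repeatedly leaves one of three cases, with every group having probability below $1/2$. In each case we find a summable $\omega\ne0$ with $V\equiv0$.

*(a) Three groups, not all equally likely.* Label them so that $p_1>p_3$. Take
$$k(n)=(n,n-1,n-1)\ \text{ for }n\le0,\qquad k(n)=(n,n-1,n-2)\ \text{ for }n\ge1.$$
Put $\omega_0=1$ and define the other terms by $V_n=0$:
$$\omega_{n-1}=-\frac{p_1}{1-p_1}\,\omega_n\quad(n\le0),\qquad p_1\omega_n+p_2\omega_{n-1}+p_3\omega_{n-2}=0\quad(n\ge1).$$
The left tail decays geometrically because $p_1<1/2$. So does the right tail: both roots of $p_1z^2+p_2z+p_3$ lie in the open unit disc, because $p_3<p_1$ and $p_2<p_1+p_3$.

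*(b) Three groups of probability $1/3$.* Take $\omega_k=(-1/2)^{|k|}$. Let $k(n)=(n+1,n,n)$ for $n\le-1$, $k(0)=(1,0,-1)$, and $k(n)=(n,n,n-1)$ for $n\ge1$. These give the triples of Example 1, so $V\equiv0$.

*(c) Four groups of probability $1/4$.* Take
$$k(n)=(n,n-1,n-2,n-2)\ \text{ for }n\le0,\qquad k(n)=(n-1,n-1,n-2,n-3)\ \text{ for }n\ge1.$$
The values $(\omega_{-2},\omega_{-1},\omega_0)=(1,-3,1)$ give $V_0=V_1=0$. The other equations $V_n=0$ extend $\omega$ outward in both directions. Both recursions have characteristic polynomial $2z^2+z+1$, whose roots have modulus $2^{-1/2}$.

Lemma 2 now gives $\Theta\equiv0$. The UQPE curve is continuous in these models, so it vanishes at every $\tau$. ∎

**The variants in Remarks 2 and 3.** In case (b), setting $\omega_k=0$ for $|k|>N\ge1$ gives $\sup_n|V_n|=2^{-N}/3$. The nonzero increments $w_k$ then alternate in sign and number $2N+2$.

For the version with a density, let $X_1$ have a density and use case (a). With dummies $D_2,D_3$, the model is
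$$Y=K\big[T+2D_2+2(1+h(T))D_3\big]+b(T)X_1,$$
where $h$ is smooth and nondecreasing, and equals $0$ or $1$ on every block. Add noise $(\nu_2,\nu_3)$, independent of everything else, to the dummies. Choose it so that $\nu_2+\nu_3$ and $\nu_2+2\nu_3$ are independent and uniform on the same short interval around zero. The model remains regular. On every block, $Y$ gains an independent term with the same law, so (A.2) still vanishes.

### A.4 Proof of Theorem 3

Represent a line on $[0,1]$ by its endpoint heights $\ell=(a,e)$, with slope $b=e-a$. Its *range* is the closed interval between $a$ and $e$. Two lines *cross* if $(a'-a)(e'-e)<0$. The quantile lines of one regular model never cross.

**Lemma 3.** *Let $\mu$ and $\tilde\mu$ be finite measures of equal mass. Suppose each is carried by a family of noncrossing lines with positive slopes, and that $a$ and $e$ have no atoms under either measure. Put*
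$$\nu=\mu-\tilde\mu,\qquad \Phi_x(y)=\nu\{a+bx\le y\},\qquad \mathcal E(y)=\int_0^1\Phi_x(y)^2dx.$$
*Let $\phi\ge0$ be smooth with compact support, and suppose the lines whose range meets that support have slopes bounded away from zero. Then*
$$\int\mathcal E(y)\phi''(y)\,dy\ \ge\ 2\int\frac{\Phi_0(a)\phi(a)-\Phi_1(e)\phi(e)}{b}\,d\nu.\tag{A.3}$$

*Proof.* Let $x_\ell(y)$ be $(y-a)/b$ truncated to $[0,1]$. For $x\in(0,1]$, we have $a+bx\le y$ if and only if $x\le x_\ell(y)$. Since $\nu$ has total mass zero,
$$\mathcal E(y)=\iint\min\{x_\ell(y),x_{\ell'}(y)\}\,d\nu\,d\nu=-\frac12\iint|x_\ell(y)-x_{\ell'}(y)|\,d\nu\,d\nu.\tag{A.4}$$
The second derivative of $x_\ell$ consists of a point mass $1/b$ at $a$ and a point mass $-1/b$ at $e$.

Put $s_0=\operatorname{sgn}(a'-a)$ and $s_1=\operatorname{sgn}(e'-e)$, which are nonzero for almost every pair. If $s_0=s_1$, then $|x_\ell-x_{\ell'}|=s_0(x_\ell-x_{\ell'})$. Otherwise the lines cross at a height $y^*$ with $a,a'<y^*<e,e'$. In that case $|x_\ell-x_{\ell'}|$ equals $s_0(x_\ell-x_{\ell'})$ below $y^*$ and $s_1(x_\ell-x_{\ell'})$ above it. In both cases,
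$$\int|x_\ell-x_{\ell'}|\,\phi''=s_0\Big[\frac{\phi(a)}b-\frac{\phi(a')}{b'}\Big]-s_1\Big[\frac{\phi(e)}b-\frac{\phi(e')}{b'}\Big]+c(\ell,\ell'),$$
where $c=2|1/b-1/b'|\,\phi(y^*)\ge0$ for crossing lines and $c=0$ otherwise.

All these terms are bounded, so Fubini's theorem applies. For fixed $\ell$,
$$\int s_0\,d\nu(\ell')=-2\Phi_0(a),\qquad \int s_1\,d\nu(\ell')=-2\Phi_1(e).$$
Only lines from different families can cross, so
$$\iint c\,d\nu\,d\nu=-2\iint c\,d\mu\,d\tilde\mu\le0.$$
Substituting in (A.4) and using the symmetry between $\ell$ and $\ell'$ gives (A.3). ∎

Now let $\mu$ be the law of the quantile line $(Q_Y[U|0],Q_Y[U|1])$. Since $X_1$ is uniform, $E[\beta_1(U)\phi(Y)]=\int\!\int_a^e\phi(y)\,dy\,d\mu$ for bounded $\phi$. Hence, almost everywhere,
$$\theta(y)f_Y(y)=D(y):=F(y|0)-F(y|1).\tag{A.5}$$
Also, given a line with $b\ne0$, the outcome is uniform on its range. For absolutely continuous $\psi$ this gives
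$$E[\psi'(Y)\,|\,\ell]=\frac{\psi(e)-\psi(a)}{b}.\tag{A.6}$$

**Part (i).** By (A.5), the continuous function $D$ is common to both models. Let
$$\mathcal E(y)=\int_0^1\big(F(y|x)-\tilde F(y|x)\big)^2dx.$$
This function is continuous and tends to zero at $\pm\infty$. Since $F(y|x)$ lies between $F(y|0)$ and $F(y|1)$, the equality $D(y)=0$ implies $F(y|\cdot)\equiv F_Y(y)$ in both models. So $\mathcal E=0$ on $\{D=0\}$.

Let $I$ be a component of $\{D>0\}$. Suppose the line at level $\eta$ has positive slope and $y\in[a,e]$. Then $F(y|0)\ge\eta\ge F(y|1)$, with at least one inequality strict, so its range lies in $\{D>0\}$. Likewise, lines with negative slope have ranges in $\{D<0\}$, and horizontal lines in $\{D=0\}$. Every range is therefore contained in $I$ or disjoint from it.

The lines inside $I$ have mass $\Pr(Y\in I)$, and those below $I$ have mass $\Pr(Y\le\inf I)$. Both masses are common to the two models. Restrict $\mu$ and $\tilde\mu$ to the lines inside $I$. Then, for $y\in I$,
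$$\Phi_x(y)=F(y|x)-\tilde F(y|x),\qquad \Phi_0(y)=\Phi_1(y),$$
where the second equality holds because $D$ is common.

The slopes of lines meeting a compact subset of $I$ are bounded away from zero. Otherwise there would be lines with $a_n,e_n\to y\in I$. Since $F(a_n|0)=F(e_n|1)$, this would give $D(y)=0$. Lemma 3 therefore applies to every smooth $\phi\ge0$ with compact support in $I$.

By (A.6) and the equality of the outcome distributions,
$$\int\frac{\psi(e)-\psi(a)}b\,d\nu=0$$
for every $C^1$ function $\psi$ with compact support in $I$. By uniform approximation, this also holds for $\psi=\Phi_0\phi=\Phi_1\phi$. The right side of (A.3) is then zero, so $\mathcal E$ is convex on $I$. It is nonnegative and tends to zero at both ends of $I$, so it vanishes on $I$.

Components of $\{D<0\}$ are handled by replacing $X_1$ with $1-X_1$. Thus $\mathcal E\equiv0$. The conditional quantile functions then agree for almost every $x$, and so do the coefficients.

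**Part (ii).** Take the interval to be $[0,R]$, and apply Lemma 3 to the unrestricted measures. Fix $y_0\in(0,R)$. Let $\phi$ be the tent function supported on $[0,R]$ with peak $y_0(R-y_0)/R$ at $y_0$. Then $\phi\le R/4$ and $\int|\phi'|\le R/2$.

Apply (A.3) to mollifications of $\phi$ and pass to the limit. Using $\mathcal E(0)=\mathcal E(R)=0$, the identity $\Phi_0-\Phi_1=D-\tilde D$, and (A.6), we obtain
$$-\mathcal E(y_0)\ \ge\ 2\int\frac{(D-\tilde D)(a)\,\phi(a)}b\,d\nu-2\int(\Phi_1\phi)'\,(f_Y-\tilde f_Y)\,dy.$$
The measure $\nu$ has total variation at most $2$, so the first term is at most $R\|D-\tilde D\|_\infty/\underline b$ in absolute value. Since $|\Phi_1|\le1$ and $\int|\Phi_1'|\le2$, we have $\int|(\Phi_1\phi)'|\le R$. The claim follows from (A.5). ∎

### A.5 Proof of Theorem 4

Let $a(\eta)=\min_{x\in\mathcal X}Q_Y[\eta|x]$. This function is continuous on $[0,1)$. It is increasing and bi-Lipschitz on compact subintervals of $(0,1)$. Hence $a(U)$ has a density $g$ that is positive almost everywhere on its range. Put $B=b\circ a^{-1}$. The value $a(0)$ is the lower endpoint of the support of $Y$, so it is common to both models.

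Suppose the models differ. Let $\eta_0\in[0,1)$ be the largest number such that they agree on $(0,\eta_0)$, and put $a_0=a(\eta_0)=\tilde a(\eta_0)$. The outcome distribution and the UQPE curves determine $E[(1,b(U)')'1\{Y\le y\}]$. Subtracting the common contribution of $\{U\le\eta_0\}$ shows that
$$\int_{a_0}^y g(a)\binom{1}{B(a)}(y-a)^\alpha\,\Psi(y-a,B(a))\,da\tag{A.7}$$
is the same in both models for $y\in[a_0,a_0+\delta]$. Here $\delta$ is small enough that $B$ and $\tilde B$ stay in a compact subset of $\mathcal B$ and Assumption 3 applies.

Fix an integer $N>\alpha$ and convolve (A.7) with $t^{N-\alpha-1}1\{t>0\}$. This replaces $t^\alpha\Psi(t,b)$ by $t^N\Psi_N(t,b)$, where
$$\Psi_N(t,b)=\int_0^1(1-r)^{N-\alpha-1}r^\alpha\,\Psi(tr,b)\,dr$$
is smooth and positive at $t=0$. Differentiating $N+1$ times shows that
$$v(y)+\int_{a_0}^yv(a)\,H(y-a,B(a))\,da$$
is the same in both models for almost every $y$. Here
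$$v=v_0\binom1B,\qquad v_0=N!\,\Psi_N(0,B)\,g,\qquad H(t,b)=\frac{\partial_t^{N+1}[t^N\Psi_N(t,b)]}{N!\,\Psi_N(0,b)}.$$

On the relevant compact set, $H$ is bounded and Lipschitz in $b$. Moreover,
$$\tilde v_0(B-\tilde B)=(v_0B-\tilde v_0\tilde B)-B(v_0-\tilde v_0),$$
so $|\tilde v|\,|B-\tilde B|\le C|v-\tilde v|$. It follows that
$$|v(y)-\tilde v(y)|\le C\int_{a_0}^y|v(a)-\tilde v(a)|\,da.$$
Gronwall's inequality gives $v=\tilde v$ almost everywhere on $[a_0,a_0+\delta]$. Hence $B=\tilde B$ and $g=\tilde g$ there. The coefficients then agree beyond $\eta_0$, a contradiction. ∎

**Assumption 3 for boxes and balls.** On $[0,1]^d$, reflect coordinates so that every $b_j>0$. For $t<\min_jb_j$, the probability in Assumption 3 is
$$\frac{t^d}{\prod_jb_j}\int_{\{z\ge0,\ \sum_j z_j\le1\}}f_X(tz_1/b_1,\dots,tz_d/b_d)\,dz,$$
so $\alpha=d$. On the unit ball with $d\geq 2$, put $e=b/|b|$ and $h=t/|b|$. The probability is
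$$h^{(d+1)/2}\int_0^1\{r(2-hr)\}^{(d-1)/2}\int_{w\perp e,\,|w|\le1}f_X\big((hr-1)e+\sqrt{hr(2-hr)}\,w\big)\,dw\,dr.$$
The inner integral is smooth and even in the factor multiplying $w$. It is therefore a smooth function of the square of that factor (Whitney, 1943), and $\alpha=(d+1)/2$.

### A.6 Proof of Theorem 5

We may decrease $\delta$, so assume $\delta<1/2$. Let $S$ have a density $q\in C^\infty(\mathbb R)$ that is positive exactly on $(1-\delta,1)$. Put $\bar q(x)=\Pr(S>x)$, and give $X_1$ the density $\bar q/E[S]$ on $[0,1]$. This density has the stated properties.

**Step 1: A characteristic root.** For $\operatorname{Re}s>0$, define
$$m(s)=E(1+S)^{-s},\qquad \psi(s)=\frac{s\,[m(s)-m(s+1)]}{1-m(s)},\qquad \Delta(s)=1+\psi(s+1)-\psi(s).$$
These functions are analytic because $|m(s)|<1$. As $\delta\to0$, $m(s)\to2^{-s}$ and $\Delta$ converges locally uniformly to
$$\Delta_0(s)=1+\frac{s+1}{2(2^{s+1}-1)}-\frac{s}{2(2^s-1)}.$$
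Clearing denominators shows that $\Delta_0(s)=0$ if and only if $2^{s+2}=s+5-2^{-s}$.

On the closed convex set $\{\operatorname{Re}s\ge1,\ \operatorname{Im}s\ge20\}$, consider the map
$$s\mapsto\frac{\operatorname{Log}\big((s+5-2^{-s})/4\big)+6\pi i}{\log2}.$$
There $s+5-2^{-s}$ lies in the first quadrant and has modulus at least $19.5$. The image thus has real part above $2$ and imaginary part above $27$, and the derivative of the map has modulus below $1/2$. The map has a fixed point, which is a zero of $\Delta_0$. By Hurwitz's theorem, $\Delta$ has a zero with real part above $1$ when $\delta$ is small. Fix such a $\delta$.

**Step 2: A deconvolution bound.** The renewal density $u=\sum_{n\ge1}q^{*n}$ satisfies
$$|u(x)-1/E[S]|\le Ce^{-2\lambda x},\qquad x\ge0,$$
for some $\lambda>0$. This is classical (compare Stone, 1965). Indeed, its Laplace transform $\hat q/(1-\hat q)$ decays rapidly along vertical lines. For small $\lambda$, its only pole in $\operatorname{Re}s\ge-2\lambda$ is a simple one at zero, with residue $1/E[S]$. Shifting the inversion contour gives the estimate.

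Suppose $w$ is continuous and $\int_2^y\bar q(y-a)w(a)\,da=r(y)$ on $[2,y_1]$. With convolutions starting at $2$, differentiation gives $w-q*w=r'$. Since $r(2)=0$,
$$w=r'+r/E[S]+(u-1/E[S])*r'.$$
Hence, with $C$ independent of $y_1$,
$$\sup_{[2,y_1]}e^{\lambda y}|w(y)|\le C\sup_{[2,y_1]}e^{\lambda y}\big(|r(y)|+|r'(y)|\big).\tag{A.8}$$

**Step 3: An equation for equivalent models.** Write a model as $Y=A+B(A)X_1$, where $A>0$ is independent of $X_1$ and has density proportional to $g$. It is regular if $g$ is positive, smooth and integrable, and $B$ is positive, smooth and bounded with $B'>-1$. Put $v_0=g/B$, $v_1=g$, and
$$\mathcal D_j(y)=\int_0^yv_j(a)\,\bar q\Big(\frac{y-a}{B(a)}\Big)da,\qquad j=0,1.$$
Then $(f_Y,\theta f_Y)=(\mathcal D_0,\mathcal D_1)/(E[S]\int g)$. So $(\mathcal D_0,\mathcal D_1)$ determines $\int g$, the distribution of $Y$, and the UQPE curve.

Choose a smooth baseline model with $B$ nondecreasing, $B(a)\le a$, and
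$$(g(a),B(a))=(1,a)\ \text{ for }a\le\tfrac12,\qquad (g(a),B(a))=(e^{-\lambda a},1)\ \text{ for }a\ge2.$$
We seek a second model with $\tilde v_j=v_j(1+z_j)$, where $z=(z_0,z_1)$ is continuous and $|z|:=\max_j|z_j|\le1/3$. Its slope is $\tilde B=\rho B$, with $\rho=(1+z_1)/(1+z_0)\in[1/2,2]$.

The equations $\tilde{\mathcal D}_j'=\mathcal D_j'$ are equivalent to
$$z(y)=\int_0^y\big[\Gamma(y,a,z(a))-\Gamma(y,a,0)\big]da,\tag{A.9}$$
where
$$\Gamma_j(y,a,z)=\frac{v_j(a)}{v_j(y)}\,\frac{1+z_j}{\rho B(a)}\,q\Big(\frac{y-a}{\rho B(a)}\Big).$$
The kernel vanishes unless $B(a)/4\le y-a\le2B(a)$, which forces $a\ge y/3$. It is homogeneous of degree $-1$ in $(y,a)$ for $y\le1/2$, and depends on $(y,a)$ only through $y-a$ for $y\ge4$. Using compactness in between, we obtain for all $y>0$
$$\int_0^y\sup_{|z|\le1/3}\Big(|\partial_z\Gamma|+|\partial_z^2\Gamma|+B(y)|\partial_y\partial_z\Gamma|\Big)da\le C.\tag{A.10}$$

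Write $\|z\|_y=\sup_{(0,y]}|z|$. For $y\le1/2$ we have $|\tilde{\mathcal D}_j(y)-\mathcal D_j(y)|\le C\|z\|_y$. Any solution of (A.9) with $z(0+)=0$ therefore satisfies $\tilde{\mathcal D}_j=\mathcal D_j$.

**Step 4: Solutions near zero.** For $y\le1/2$, substitute $a=y/(1+x)$. The linear part of (A.9) becomes
$$(Lz)_j(y)=\int(1+x)^{-j}\Big[q(x)\,z_j\big(\tfrac y{1+x}\big)-(xq(x))'\,(z_1-z_0)\big(\tfrac y{1+x}\big)\Big]dx.$$
In the variable $\log y$, this is convolution with a smooth matrix kernel $k$ that has compact support in $(0,\infty)$. Integrating by parts, $z(y)=\zeta y^s$ solves $z=Lz$ if and only if
$$\big(1-m(s+j)\big)\big[\zeta_j+\psi(s+j)(\zeta_1-\zeta_0)\big]=0,\qquad j=0,1.$$
The determinant of this system is
$$\det\big(I-\hat k(s)\big)=(1-m(s))\,(1-m(s+1))\,\Delta(s).$$

Since $\hat k(s)\to0$ as $|s|\to\infty$ in the right half-plane, $\Delta$ has finitely many zeros with real part at least one. Let $s$ be one with the largest real part, $\sigma>1$. Put $\zeta_j=-\psi(s+j)$, so that $\zeta_1-\zeta_0=1$. Then $z^\circ(y)=\operatorname{Re}(\zeta y^s)$ solves $z^\circ=Lz^\circ$.

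The resolvent $G=\sum_{n\ge1}k^{*n}$ has Laplace transform $(I-\hat k)^{-1}\hat k$. This transform is analytic to the right of $\sigma$ and decays rapidly along vertical lines there. Inversion gives $|G(t)|\le Ce^{3\sigma t/2}$. Convolution with $G$ in the variable $\log y$ is therefore bounded for the norm $\sup_{(0,1/2]}y^{-2\sigma}|r(y)|$.

Write (A.9) as $z=Lz+\mathcal N(z)$. We have $\mathcal N(0)=0$ and, by (A.10),
$$|\mathcal N(z)(y)-\mathcal N(\bar z)(y)|\le C(\|z\|_y+\|\bar z\|_y)\,\|z-\bar z\|_y.$$
For small $\varepsilon>0$, consider the map
$$r\mapsto\mathcal N(\varepsilon z^\circ+r)+G*\mathcal N(\varepsilon z^\circ+r)$$
on continuous functions with $|r(y)|\le\varepsilon y^{2\sigma}$. Its values are bounded by $C\varepsilon^2y^{2\sigma}$ and its Lipschitz constant is at most $C\varepsilon$. It thus has a fixed point, which gives a solution of (A.9) on $(0,1/2]$ with
$$|z(y)-\varepsilon\operatorname{Re}(\zeta y^s)|\le\varepsilon y^{2\sigma}.\tag{A.11}$$

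**Step 5: Extension to all $y$.** For $y\ge1/2$, the right side of (A.9) involves only $a\le y-1/24$. The equation therefore defines $z$ recursively for as long as $|z|\le1/3$, and (A.10) gives
$$\|z\|_{y+1/24}\le C\|z\|_y.\tag{A.12}$$
For small $\varepsilon$, the solution reaches $y=2$ with $\|z\|_2\le C\varepsilon$.

Suppose it exists on $(0,y_1]$, with $y_1\ge2$ and $|z|\le1/3$. On $[2,y_1]$, the equality $\tilde{\mathcal D}_j=\mathcal D_j$ reads
$$\int_2^y\bar q(y-a)\,e^{-\lambda a}z_j(a)\,da=-e_j(y)-\int_2^ye^{-\lambda a}(1+z_j(a))\,h(y-a,\rho(a))\,da.\tag{A.13}$$
Here $e_j$ is the contribution of $a<2$. It vanishes for $y\ge4$ and satisfies $|e_j|+|e_j'|\le C\varepsilon$. The function $h(x,\rho)=\bar q(x/\rho)-\bar q(x)$ vanishes unless $x\in[1/4,2]$, and
$$|h|+|\partial_xh|\le C|\rho-1|\le C|z_1-z_0|.$$

Let $M(y_1)=\sup_{[2,y_1]}|z_1-z_0|$. Subtract the two equations in (A.13). The last integrand then contains the product $(z_1-z_0)h$, so (A.8) gives
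$$M(y_1)\le C\big(\varepsilon+M(y_1)^2\big).$$
The function $M$ is continuous and $M(2)\le C\varepsilon$. For small $\varepsilon$ it follows that $M(y_1)\le2C\varepsilon$. Applying (A.8) to each equation separately now gives $\|z\|_{y_1}\le C'\varepsilon$, with $C'$ independent of $y_1$. By (A.12), the solution extends one more step and stays below $1/3$. It therefore exists on $(0,\infty)$, with $\sup|z|\le C'\varepsilon$.

**Step 6: The models are regular and distinct.** Differentiating (A.9) under the integral shows that $z$ is $C^\infty$, and (A.10) gives $B|z'|\le C\varepsilon$. Hence $\tilde B'=\rho B'+B\rho'$ is bounded and is at least $-C\varepsilon>-1$. The functions $\tilde g$ and $\tilde B$ are within a factor of two of $g$ and $B$. The new model is thus regular and satisfies (iii). It satisfies (i) by Step 3.

For (ii), put $t=\eta\int g=\eta\int\tilde g$. As $a\to0$, (A.11) gives
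$$\int_0^a\tilde g=a\Big[1+\varepsilon\operatorname{Re}\frac{\zeta_1a^s}{s+1}+O(a^{2\sigma})\Big],\qquad \tilde B(a)=a\big[1+\varepsilon\operatorname{Re}a^s+O(a^{2\sigma})\big].$$
Setting the first expression equal to $t$ and solving for $a$, we find
$$\tilde\beta_1(\eta)=t\big[1+\varepsilon\operatorname{Re}(\kappa t^s)+O(t^{2\sigma})\big],\qquad \kappa=1-\frac{\zeta_1}{s+1}=\frac{1-m(s+2)}{1-m(s+1)}\ne0.$$
Now $\limsup_{t\to0}t^{-\sigma}|\operatorname{Re}(\kappa t^s)|=|\kappa|$. This also holds if $s$ is real, because $\kappa$ is then real. Different small values of $\varepsilon$ therefore give different slope functions. ∎
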